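# SIMULTANEOUS ESTIMATION OF POISSON MEANS WHEN THE EXPONENTS IN THE LOSS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## Summary

Independent Poisson means are estimated under the losses $\sum d_i(\theta_i-u_i)^2/\theta_i^{m_i}$. The ratios of the weights $d_i$ are at most $\kappa$, and the exponent vector is only known to lie in a set $\mathcal M$. A necessary and sufficient condition for one estimator to improve on the usual estimator under all these losses is found in two cases: in every dimension when the exponents have a positive lower bound, and in dimension two when $\mathcal M$ is a finite set of nonnegative vectors. For exponents at least one which satisfy the condition, the largest relative saving in a coordinate having the least exponent, integrated over a fixed interval, is found asymptotically as $\kappa\to\infty$. It has order $1/\log\kappa$.

*Key words and phrases:* Poisson, incompletely specified loss, admissibility, difference inequality, information inequality.

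## 1. Introduction

Let $X_1,\dots,X_p$ $(p\ge2)$ be independent Poisson variables with positive means $\theta_1,\dots,\theta_p$. Consider the losses

$$L_{\mathbf d,\mathbf m}(\theta,\mathbf u)=\sum_{i=1}^p d_i(\theta_i-u_i)^2/\theta_i^{m_i},\qquad d_i>0.\tag{1.1}$$

With equal weights, Clevenson and Zidek [3] improved on $\mathbf X=(X_1,\dots,X_p)'$ when all $m_i=1$. Peng [10] showed that when all $m_i=0$ this is possible exactly for $p\ge3$. Other given exponents were treated by Tsui and Press [14], Hwang [8] and Ghosh, Hwang and Tsui [5]. See Tsui [13] for robustness of the Clevenson–Zidek estimators, and Stoltenberg and Hjort [12] for a more recent family of losses.

Brown [2] and Shinozaki [11] asked, in location problems, for one estimator which improves under many weight vectors. Ghosh and Auer [4, Section 3] gave such estimators for (1.1), taking the $m_i$ to be known positive integers. We determine how far this knowledge can be dispensed with, and how large the improvement can be. We know of no earlier characterization for sets of unequal exponents.

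Throughout, $\mathcal M$ is a nonempty set of exponent vectors, and $\mathcal D$ is a nonempty subset of
$$\mathcal D_\kappa=\{\mathbf d:\max d_i\le\kappa\min d_i\},\qquad 1\le\kappa<\infty .$$
We say that $\delta$ *improves on $\mathbf X$ over* $\mathcal D\times\mathcal M$ if $\delta\ne\mathbf X$ and its risk never exceeds that of $\mathbf X$ for any $(\mathbf d,\mathbf m)\in\mathcal D\times\mathcal M$. Our negative results concern all estimators. The estimators we construct have strictly smaller risk at every $\theta$.

Section 2 deals with exponents bounded away from zero. Improvement is possible exactly when, on some fixed set of coordinates, the two smallest exponents have a bounded ratio. That section also shows that the relative saving $O(1/\kappa)$ of the Poisson estimators in [4, Example 4] can be raised to order $1/\log\kappa$ on average over a fixed interval, and no further.

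Section 3 admits the exponent zero, for $p=2$ and finite $\mathcal M$. The answer is then more delicate. One estimator serves for both $(0,1)$ and $(1,2)$, but none for both $(0,1)$ and $(1,1)$. One serves for $(0,a)$ and $(0,a')$, $0<a\le a'$, exactly when $a'<2a$.

The constructions rest on the summation by parts identity and the harmonic scale used in [7], [8] and [10]. The lower bounds combine the information inequality method of Hodges and Lehmann [6] with test functions of small energy, in the spirit of Blyth [1] and Johnstone [9]. Because there are several losses, each coordinate can be given its own test function.

## 2. Exponents bounded away from zero

For an estimator $\delta$ put
$$S_i(\theta)=\theta_i-E_\theta(\delta_i-\theta_i)^2,\qquad b_i(\theta)=\theta_i-E_\theta\delta_i .$$
Then $\delta$ is at least as good as $\mathbf X$ under (1.1) if and only if

$$\sum_{i=1}^p d_i\theta_i^{-m_i}S_i(\theta)\ge0\quad\text{for all }\theta.\tag{2.1}$$

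In that case all mean squared errors are finite, and $S_i\le\theta_i-b_i^2$. We use the cutoff function $\chi(t)=\min\{1,(2-t)_+\}$.

**LEMMA 1.** *Let $\delta_i$ have finite mean squared error. Fix $\theta_j$ $(j\ne i)$ and put $\eta=\log\theta_i$. If $u(\eta)$ is bounded, locally absolutely continuous and zero for large $\eta$, then*

$$\int u^2S_i\,d\eta\le4\int u'^2d\eta,\qquad \int u^2(S_i+\tfrac12b_i^2)\,d\eta\le8\int u'^2d\eta.\tag{2.2}$$

*If $S_i\ge0$ for all $\theta_i$ and all $(\theta_j)_{j\neq i}$ in a nonempty open set, then $\delta_i=X_i$.*

PROOF. The information inequality gives $\operatorname{Var}\delta_i\ge\theta_i(1-\partial b_i/\partial\theta_i)^2$, so $S_i\le2\,\partial b_i/\partial\eta-b_i^2$. For compactly supported $u$, integration by parts gives $\int u^2S_i\le\int(-4uu'b_i-u^2b_i^2)$, and (2.2) follows on completing the square.

In general, apply this to $u(\eta)\chi(-\eta/n)$ and let $n\to\infty$. The positive parts of the integrands on the left are at most $u^2e^\eta$, and the negative parts converge monotonically.

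Finally, if $S_i\ge0$ along a line, then $u=\chi(\eta/n)$ shows that $b_i=0$ there. Completeness gives the last assertion. ∎

The lemma also holds for $p=1$, and conditionally on an event determined by the other $X_j$.

If $\delta_i=X_i-f_i(\mathbf X)$, where $f_i$ is bounded and vanishes when $X_i=0$, summation by parts gives

$$S_i=E_\theta V_i(\mathbf X),\qquad V_i(\mathbf n)=2n_i\{f_i(\mathbf n)-f_i(\mathbf n-\mathbf e_i)\}-f_i^2(\mathbf n).\tag{2.3}$$

Here $\mathbf e_i$ is the $i$th unit vector.

Suppose now that $\mathcal M\subset[\mu,\infty)^p$ with $\mu>0$. The relevant condition is the following.

**(C)** There are a set $A\subset\{1,\dots,p\}$ with at least two elements and a number $r\ge1$ such that, for every $\mathbf m\in\mathcal M$, the second smallest of the $m_i$ $(i\in A)$ is at most $r$ times the smallest.

Given such an $A$, write
$$H(n)=\sum_{j=1}^nj^{-1},\qquad Z_i=1+\sum_{j\in A\setminus\{i\}}X_j,\qquad \ell(z)=2+\log(Bz^k),$$
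with $H(0)=0$. If $\mu\ge1$, let $\mathcal E_i=\{X_i\ge1\}$. If $\mu<1$, let $\mathcal E_i=\{X_j\ge1\text{ for all }j\in A\}$. Put $\delta_i=X_i$ for $i\notin A$, and

$$\delta_i=X_i-\frac{c\,1_{\mathcal E_i}}{\max\{1,\ \ell(Z_i)-H(X_i-1)\}},\qquad i\in A.\tag{2.4}$$

**THEOREM 1.** *Let $\mathcal M\subset[\mu,\infty)^p$, $\mu>0$, and $\mathcal D\subset\mathcal D_\kappa$.*

(i) *Some estimator improves on $\mathbf X$ over $\mathcal D\times\mathcal M$ if and only if* (C) *holds.*

(ii) *Assume* (C). *Let $0<c<2$ and $0<\varepsilon<1/4$, and let $k\ge2r/\varepsilon$ be an integer. There is $B_0=B_0(p,\mu,c,\varepsilon,k)$ such that, whenever*
$$B\ge\max\{B_0,\ \kappa^{1/((1-3\varepsilon)\mu)}\},$$
*the estimator* (2.4) *has smaller risk than $\mathbf X$ for all $\theta$ and all $(\mathbf d,\mathbf m)\in\mathcal D_\kappa\times\mathcal M$.*

*Remark 1.* The exponents need not be integers, and $\mathcal M$ need not be bounded.

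PROOF OF THEOREM 1. *Necessity.* Let $\delta$ improve on $\mathbf X$, fix $\mathbf d\in\mathcal D$, and put $A=\{i:\delta_i\ne X_i\}$. By Lemma 1, $A$ has at least two elements.

If (C) fails for this $A$, there are $i\in A$ and a sequence in $\mathcal M$ along which $m_j/m_i\to\infty$ for every $j\in A\setminus\{i\}$. By (2.1),
$$d_iS_i\ge-\sum_{j\in A\setminus\{i\}}d_j\theta_j\big(\theta_i\theta_j^{-m_j/m_i}\big)^{m_i}.$$
If $\theta_j>1$ for $j\neq i$, the right side tends to zero for every $\theta_i$, because $m_i\ge\mu$. Lemma 1 then gives $\delta_i=X_i$, a contradiction.

*Sufficiency.* We prove (ii). Constants $C$ depend only on $p,\mu,c,\varepsilon,k$.

Fix $i\in A$. Off $\mathcal E_i$ we have $V_i=0$. Since $f_i$ is nondecreasing in $n_i$ and lies in $[0,c]$, we always have $V_i\ge-4$.

Suppose that $\mathcal E_i$ occurs and $X_i=n\le BZ_i^k$. Then $D=\ell(Z_i)-H(n-1)\ge1$. For $n\ge2$ the increment of $f_i$ is
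$$\frac cD-\frac c{D+1/(n-1)}=\frac{c}{D\{(n-1)D+1\}}\ge\frac c{nD^2}.$$
For $n=1$ it is $c/D\ge c/D^2$. Hence

$$V_i\ge c(2-c)/\ell^2(Z_i)\quad\text{on }\mathcal E_i\cap\{X_i\le BZ_i^k\}.\tag{2.5}$$

Put $t_j=1+\theta_j$ and $\zeta_i=1+\sum_{j\in A\setminus\{i\}}\theta_j$. Given $\mathcal E_i$, the $X_j$ are independent, stochastically no smaller than before, and have means at most $t_j$. For a Poisson variable $W$ with mean $w$,
$$E(1+W)^{-k}\le k!\,E\{(W+1)\cdots(W+k)\}^{-1}\le k!\,w^{-k}.$$
It follows that $E(Z_i\mid\mathcal E_i)\le p\zeta_i$ and $E(Z_i^{-k}\mid\mathcal E_i)\le C\zeta_i^{-k}$. Apply Jensen's inequality to $\ell^{-2}$ and Markov's inequality to $X_i/Z_i^k$. For $s_i=S_i/P(\mathcal E_i)$ this gives

$$s_i\ge-4,\qquad s_i\ge\frac{c(2-c)}{\ell^2(p\zeta_i)}-\frac{Ct_i}{B\zeta_i^k}.\tag{2.6}$$

Call $i$ *large* if $t_i>(B\zeta_i^k)^{1-\varepsilon}$. If $i$ is not large and $B_0$ is big enough, then (2.6) yields

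$$s_i\ge\tfrac12c(2-c)/\ell^2(p\zeta_i)>0.\tag{2.7}$$

Thus (2.1) holds strictly when no index is large.

Suppose that $i$ is large. Then $t_i>B^{1-\varepsilon}$ and $\zeta_i^r\le t_i^\varepsilon$. For $j\in A\setminus\{i\}$ we have
$$t_j\le\zeta_i<t_i\le\zeta_j\le2t_i .$$
So $j$ is not large, and (2.7) gives $s_j\ge1/(C\log^2t_i)$.

Given $\mathbf m$, condition (C) supplies such a $j$ with $m_j\le rm_i$. Moreover,
$$P(\mathcal E_j)\theta_j^{-m_j}\ge P(\mathcal E_i)t_j^{-m_j}.$$
For $\mu<1$ this is clear. For $\mu\ge1$ it follows from $1-e^{-\theta_j}\ge\theta_j/t_j$.

The $i$th term of (2.1) is at least $-4d_i\theta_i^{-m_i}P(\mathcal E_i)$. For big enough $B_0$, the ratio of the $j$th term to the absolute value of this bound is at least
$$\frac{(\theta_i/\zeta_i^r)^{m_i}}{C\kappa\log^2t_i}\ge\frac{(t_i^{1-\varepsilon}/2)^\mu}{C\kappa\log^2t_i}>\frac{t_i^{(1-2\varepsilon)\mu}}\kappa\ge\frac{B^{(1-3\varepsilon)\mu}}{\kappa}\ge1 .$$
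The remaining terms are nonnegative. ∎

We turn to the size of the improvement. The quantity $S_1/\theta_1$ is the fraction of the mean squared error of $X_1$ that is saved. Fix $T>0$ and $\theta_2,\dots,\theta_p$, and let
$$G(\kappa)=\sup\int_0^T\frac{S_1(\theta)}{\theta_1}\,d\theta_1,$$
where the supremum is over all estimators improving on $\mathbf X$ over $\mathcal D_\kappa\times\mathcal M$.

**THEOREM 2.** *Let $\mathcal M\subset[\mu,\infty)^p$ with $\mu\ge1$. Assume that* (C) *holds with $1\in A$, and that $m_1=\mu$ for some $\mathbf m\in\mathcal M$. Then*
$$G(\kappa)\sim4\mu/\log\kappa\qquad(\kappa\to\infty).$$

PROOF. *Upper bound.* Use (2.1) with this $\mathbf m$ and $\mathbf d=(\kappa,1,\dots,1)$. Since $S_j\le\theta_j$, we get $S_1\ge-C\theta_1^\mu/\kappa$, with $C$ independent of $\delta$, $\theta_1$ and $\kappa$.

Define $R$ by $R^\mu=\kappa/\log^2\kappa$. In the first inequality of (2.2), let $u$ equal one up to $\log T$ and fall linearly to zero at $\log R$. Then
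$$G(\kappa)\le\frac4{\log(R/T)}+\frac{CR^\mu}{\mu\kappa}=\frac{4\mu+o(1)}{\log\kappa}.$$

*Lower bound.* We modify (2.4) so that its saving falls in $[0,T]$. Choose a polynomial
$$Q(t)=\sum_{n=1}^Nq_nt^{n-1}/(n-1)!,\qquad q_N>0,$$
which is positive on $[0,\infty)$ and satisfies
$$\int_0^\infty e^{-t}Q\,dt=\sum q_n=1,\qquad\int_0^Te^{-t}Q\,dt\ge1-\varepsilon .$$
To obtain one, approximate $1_{[0,T]}$ by a polynomial in $L^2(e^{-t}dt)$, square it, add a small constant and normalize.

For $1\le X_1=n\le N$, add $c(q_1+\dots+q_n-1)/\ell$ to $f_1$, where $\ell=\ell(Z_1)$. This leaves $V_1$ unchanged for $n>N$. For $1\le n\le N$ it gives $V_1=2cnq_n/\ell+O(\ell^{-2})$.

Now $P(1\le X_1\le N)$ is at most a constant times $\theta_1e^{-\theta_1}Q(\theta_1)$. Hence, uniformly in $\theta_1$ and $Z_1$,
$$E(V_1;\,1\le X_1\le N\mid Z_1)=\theta_1e^{-\theta_1}Q(\theta_1)\{2c/\ell+O(\ell^{-2})\}.$$
For large $B$ this exceeds $\ell^{-2}P(1\le X_1\le N)$. Thus (2.6), and with it Theorem 1(ii), remains valid, with $B_0$ now depending also on $Q$.

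Take $B=\kappa^{1/((1-3\varepsilon)\mu)}$. By (2.5), the values $X_1>N$ contribute at least $-4P(X_1>B)\ge-4\theta_1/B$ to $S_1$. Also $E\,\ell^{-1}(Z_1)\sim1/\log B$. Therefore
$$\liminf_{\kappa\to\infty} G(\kappa)\log\kappa\ge2c(1-\varepsilon)(1-3\varepsilon)\mu .$$
Let $c\uparrow2$ and $\varepsilon\downarrow0$. ∎

*Example 1.* One estimator improves on $\mathbf X$ for all $\mathbf m\in\{1,\dots,N\}^p$, whatever $N$ is. No estimator does so for all vectors of positive integers, whatever $p$ is. For $p=2$, the set $\{(n,2n):n\ge1\}$ permits improvement and $\{(n,n^2):n\ge1\}$ does not. For $p=3$, the positive integer vectors whose two smallest entries agree permit improvement, but only if all three coordinates are changed.

*Example 2.* The estimators of [4, Example 4], designed for $m_i\equiv1$, have
$$f_i=c_iX_i\Big/\Big(b_0+p-1+\sum X_j\Big),\qquad c_i=ca_i>0,\quad b_0\ge0,\quad c<2a_0,$$
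in the notation of that paper.

They already fail for $p=2$ and $\mathbf m=(1,2)$. Along $\theta_1=\theta_2^2\to\infty$, (2.3) gives $S_1\to-c_1^2$ and $S_2\le2c_2\theta_2/\theta_1$, so (2.1) is violated.

Next take $m_i\equiv1$ and $\mathcal D=\mathcal D_\kappa$. In condition (3.5) of [4], put weight $\kappa$ on the largest $a_i$ and weight one elsewhere. This shows that $\max c_i<2(p-1)/\kappa$, so $S_i/\theta_i\le4(p-1)/\kappa$ everywhere. By Theorem 2 the best integrated saving is asymptotically $4/\log\kappa$.

## 3. Zero exponents in dimension two

Now let $p=2$, and allow a coordinate to be judged by ordinary squared error.

**THEOREM 3.** *Let $\mathcal M$ be a finite subset of $[0,\infty)^2$, and let $\mathcal D\subset\mathcal D_\kappa$. Some estimator improves on $\mathbf X$ over $\mathcal D\times\mathcal M$ if and only if, possibly after interchanging the coordinates, one of the following holds:*

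(a) $\mathcal M\subset(0,\infty)^2$;

(b) $\mathcal M\subset\{0\}\times[a,2a)$ *for some* $a>0$;

(c) $\mathcal M\subset\{(0,a)\}\cup\big((0,\infty)\times(a,\infty)\big)$ *for some* $a>0$.

*In these cases the improvement can be made strict at every $\theta$.*

The estimators for (b) and (c) are assembled from the following one-dimensional pieces.

**LEMMA 2.** *Let $R\ge2$, $\Lambda\ge1$, $R'=Re^\Lambda$ and $0<\varepsilon\le1/(4\Lambda R')$. There is a function $f$ on the nonnegative integers, with $f(0)=0$ and $0\le f\le2\varepsilon$, having the following property. For $n\ge1$ and $s=H(n)$, the quantity $V(n)=2n\{f(n)-f(n-1)\}-f^2(n)$ satisfies*
$$\begin{aligned}V(n)&\ge\varepsilon\{\tfrac12(1+s)^{-5/4}+R^{-1}\}&&(s\le R),\\ V(n)&\ge-9\varepsilon/(\Lambda s)&&(R<s\le R'+1),\\ V(n)&=0&&(s>R'+1).\end{aligned}$$

PROOF. Take $f(n)=F(H(n))$, where
$$F(s)=\varepsilon\{1-(1+s)^{-1/4}+s/R\}\quad(s\le R),\qquad F(s)=F(R)\Lambda^{-1}\{\log(R'/s)\}_+\quad(s>R).$$
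Then $n\{f(n)-f(n-1)\}$ is the average of $F'$ over $[s-1/n,s]$.

For $s\le R$, this average is at least $F'(s)$, and $F^2\le4\varepsilon^2\le\varepsilon/R$. For $s>R$, it is at least $-4\varepsilon/(\Lambda s)$, and $F^2(s)\le4\varepsilon^21_{\{s\le R'\}}\le\varepsilon/(\Lambda s)$. For $s>R'+1$, $F$ vanishes on the whole interval. ∎

PROOF OF THEOREM 3. *Sufficiency.* Case (a) follows from Theorem 1.

In the other cases put $f_1=f_2=0$ when $n_1n_2=0$. For $n_1,n_2\ge1$ write $x=H(n_1)$ and $y=H(n_2)$. Let $f_1(\cdot,n_2)$ be the function of Lemma 2 with parameters $R_1,\Lambda_1,\varepsilon_1$ depending on $y$. Let $f_2(n_1,\cdot)$ be that function with parameters $R_2,\Lambda_2,\varepsilon_2$ depending on $x$.

The parameters will involve a large number $T$, and $R_1,R_2\to\infty$ uniformly as $T\to\infty$. The constants implied by $\lesssim$ and $\asymp$ do not depend on $T$ or $\mathbf n$.

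We first reduce (2.1) to a comparison of $V_1$ and $V_2$. Let $N\ge1$ be an integer bounding all the exponents, and let $P_t(n)$ denote the Poisson probabilities with mean $t$. Since $v^m\le1+v^N$ for $v>0$ and $0\le m\le N$,
$$\begin{aligned}t^mP_t(n)&\lesssim n^m\{P_t(n)+P_t(n+N)\}&&(n\ge1),\\ t^{-m}P_t(n)&\lesssim n^{-m}\{P_t(n)+P_t(n-N)\}&&(n\ge2N).\end{aligned}\tag{3.1}$$

Call $\mathbf n'$ a *neighbour* of $\mathbf n$ if its entries are positive and differ from those of $\mathbf n$ by at most $N$. Suppose that, for all $\mathbf m\in\mathcal M$ and all neighbours,
$$\begin{aligned}V_1(\mathbf n)<0&\ \Longrightarrow\ V_2(\mathbf n')\ge Ke^{m_2y-m_1x}|V_1(\mathbf n)|,\\ V_2(\mathbf n)<0&\ \Longrightarrow\ V_1(\mathbf n')\ge Ke^{m_1x-m_2y}|V_2(\mathbf n)|.\end{aligned}\tag{3.2}$$
For large $T$, $V_i(\mathbf n)<0$ forces $n_i\ge2N$. Also $e^x\asymp n_1$ and $e^y\asymp n_2$. Applying (3.1) in both coordinates and summing over $\mathbf n$ gives
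$$\theta_1^{-m_1}EV_1^-\lesssim K^{-1}\theta_2^{-m_2}EV_2^+,\qquad\theta_2^{-m_2}EV_2^-\lesssim K^{-1}\theta_1^{-m_1}EV_1^+ .$$
If $K$ is a large enough multiple of $\kappa$, then (2.1) holds strictly. It therefore suffices to obtain (3.2) with $K\to\infty$ as $T\to\infty$.

Passing to a neighbour changes $x$ and $y$ by at most $N$. It thus changes each parameter below by a bounded factor.

*Case* (b). Let $a'<2a$ be the largest $m_2$. Choose $a'/2<\gamma<a$ and $0<2\sigma<2-a'/\gamma$. Set
$$R_1=Te^{\gamma y},\qquad R_2=(x+T)^\sigma,\qquad\Lambda_i=1,\qquad\varepsilon_i=1/(4eR_i).$$

If $V_1(\mathbf n)<0$, then $x\asymp Te^{\gamma y}$ and $x\ge T$. As $y\lesssim\log x$, the first bound of Lemma 2 applies to $V_2(\mathbf n')$ for large $T$. Thus
$$V_2(\mathbf n')\gtrsim x^{-2\sigma},\qquad e^{m_2y}|V_1(\mathbf n)|\lesssim x^{a'/\gamma-2}.$$

If $V_2(\mathbf n)<0$, then $y\asymp(x+T)^\sigma$ and $y\ge T^\sigma$. The first bound now applies to $V_1(\mathbf n')$, and
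$$V_1(\mathbf n')\gtrsim y^{-9/(4\sigma)}e^{-\gamma y},\qquad e^{-m_2y}|V_2(\mathbf n)|\lesssim e^{-ay}.$$

In both displays the ratio of the first bound to the second tends to infinity uniformly as $T\to\infty$.

*Case* (c). Choose $k\ge1$ with $m_1\le k(m_2-a)$ on $\mathcal M$. Write $\bar y=\max(y,T)$, and set
$$R_1=e^{a\bar y/3},\quad\Lambda_1=a\bar y/3,\quad\varepsilon_1=e^{-a\bar y}\bar y^{-1/2};\qquad R_2=k(x+T),\quad\Lambda_2=1,\quad\varepsilon_2=1/(4eR_2).$$
The hypotheses of Lemma 2 hold for large $T$.

If $V_1(\mathbf n)<0$, then $x>e^{a\bar y/3}$. For large $T$ this implies $e^{m_2y-m_1x}\le e^{a\bar y}$ throughout the finite set $\mathcal M$, and the first bound of Lemma 2 applies to $V_2(\mathbf n')$. Hence
$$V_2(\mathbf n')\gtrsim x^{-1}\bar y^{-5/4},\qquad e^{m_2y-m_1x}|V_1(\mathbf n)|\lesssim x^{-1}\bar y^{-3/2}.$$

If $V_2(\mathbf n)<0$, then $y>k(x+T)$ and $y\asymp R_2$. So $\bar y=y$ and $m_1x-m_2y\le-ay$, and the first bound applies to $V_1(\mathbf n')$. Hence
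$$V_1(\mathbf n')\gtrsim e^{-ay}y^{-7/4},\qquad e^{m_1x-m_2y}|V_2(\mathbf n)|\lesssim e^{-ay}y^{-2}.$$

This proves (3.2) with $K\asymp T^{1/4}$.

*Necessity.* Let $\delta$ improve on $\mathbf X$, fix $\mathbf d\in\mathcal D$, and suppose that (a) fails. We may assume that $\mathcal M$ contains a vector $(0,a)$.

From now on write $x=\log\theta_1$ and $y=\log\theta_2$. Then (2.1) reads

$$e^{m_2y-m_1x}d_1S_1+d_2S_2\ge0.\tag{3.3}$$

It holds for every $\mathbf m$ in the convex hull $\overline{\mathcal M}$ of $\mathcal M$, because the first coefficient then lies between its extreme values on $\mathcal M$.

Take $\mathbf m=(0,a)$, use $S_1\le\theta_1$, and let $\theta_1\to0$. This gives $E(\delta_2(0,X_2)-\theta_2)^2\le\theta_2$ for all $\theta_2$. By Lemma 1, $\delta_2=X_2$ on $\{X_1=0\}$.

Put $\omega(x)=P(X_1\ge1)\le\min(1,e^x)$. Then $S_2$ and $b_2$ equal $\omega$ times their counterparts conditional on $X_1\ge1$. Hence $S_2+b_2^2/2\le\omega e^y$, and for $i=2$ the right sides of (2.2) may be multiplied by $\omega$.

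Call bounded nonnegative functions $u_1(x,y)$, $u_2(x,y)$ a *test pair* if they satisfy three conditions.

1. They are locally Lipschitz and vanish when $x$ or $y$ is large and positive.
2. The function $u_1^2e^x+u_2^2\omega e^y$ is integrable.
3. At each point, $u_1^2=e^{m_2y-m_1x}u_2^2$ for some $\mathbf m\in\overline{\mathcal M}$.

By (3.3), $d_1u_1^2S_1+d_2u_2^2S_2\ge0$ for such a pair. Condition 2 justifies Fubini's theorem, so Lemma 1 gives

$$\iint(u_1^2b_1^2+u_2^2b_2^2)\le16\kappa J,\qquad J=\iint\{(\partial_xu_1)^2+\omega(\partial_yu_2)^2\}.\tag{3.4}$$

We show that $\overline{\mathcal M}$ contains none of three configurations. For each, we construct test pairs which are uniformly bounded away from zero on $[-1,0]^2$ and have $J\to0$. Then (3.4) makes $\delta$ unbiased on an open set, so $\delta=\mathbf X$, a contradiction.

For $T\ge1$ let $h(y)=(1+y_+/T)^{-1}$. We shall use

$$\int h'^2=\frac1{3T},\qquad h(y)\le h(y/s)\le s\,h(y)\quad(s\ge1).\tag{3.5}$$

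**I.** *The vector $(0,0)$.* This is Peng's case. Take $u_1=u_2=\chi(T^{-1}\log(1+x^2+y^2))$, for which $J\lesssim1/T$.

**II.** *The vectors $(0,a)$ and $(0,2a)$, with $a>0$.* Put
$$t=1+\log(1+x_+/\sqrt T),\qquad g(t)=te^{-t/2}h^2(t),\qquad C_0=\sup_{t\ge1}t^5e^{-t/2},$$
$$u_2=g(t)\,h(y/t^4),\qquad u_1=e^{ay/2}\min\{C_0h(y),\ e^{ay_+/2}u_2\}.$$
By (3.5), $u_2\le C_0h(y)$. So $u_1/u_2=e^{ay/2}$ for $y\le0$, and $e^{ay/2}\le u_1/u_2\le e^{ay}$ for $y\ge0$. This is condition 3.

For $x>0$ we have $dx=\sqrt Te^{t-1}dt$. Hence
$$\iint\omega(\partial_yu_2)^2=\frac1{3T}\int\omega g^2t^{-4}dx\lesssim T^{-1/2}.$$

The derivative $\partial_xu_1$ vanishes almost everywhere outside
$$\Omega=\{x>0,\ e^{ay_+/2}u_2<C_0h(y)\},$$
and $|\partial_t\log u_1|\le8$ on $\Omega$. Let $I(t)$ be the integral of $u_1^2$ over the section of $\Omega$ at $t$. Then
$$\iint(\partial_xu_1)^2\lesssim T^{-1/2}\int_1^\infty e^{-t}I(t)\,dt .$$

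The range $y\le t/(2a)$ contributes $O(e^tg^2)=O(t^2)$ to $I(t)$.

On the rest of the section, (3.5) gives $e^{ay/2}g<C_0$. Since $g\ge e^{-t/2}/(4t)$, we get $y\asymp t$ there. Consequently $u_2\asymp g$ and $h(y)\asymp h(t)$. The definition of $\Omega$ now gives $e^{ay/2}\lesssim h(t)/g$. As $u_1\le e^{ay}g$, this range contributes $O(h^4(t)/g^2)=O(e^t/t^2)$.

Altogether $J\lesssim T^{-1/2}$.

To secure conditions 1 and 2, multiply both functions by $\chi(y-Y)\chi(x/W)$. The new $J$ is at most twice the old one, plus a constant times
$$\int\omega\,u_2^2(x,Y)\,dx+e^{aY}/W .$$
For fixed $T$ we have $\int\omega g^2dx<\infty$, because $\int_1^\infty t^2h^4(t)\,dt<\infty$. So the first term tends to zero as $Y\to\infty$, by dominated convergence. Choose $Y$, and then $W$, large.

**III.** *The vectors $(0,a)$ and $(\lambda,\nu)$, with $a,\lambda>0$ and $\nu\le a$.* Condition 3 holds provided that

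$$e^{(ay-\lambda x)/2}u_2\le u_1\le e^{ay/2}u_2\quad(x,y\ge0),\qquad u_1=e^{ay/2}u_2\quad\text{elsewhere}.\tag{3.6}$$

Put $\tau(x)=(2a)^{-1}\log(1+x_+)$ and $g(x)=h(\tau(x))$, and take
$$u_1=e^{ay/2}\min\{g(x),h(y)\},\qquad u_2=\min\{g(x),h(ye^{-\lambda x_+/2})\}.$$
Then (3.6) follows from (3.5).

The derivative $\partial_xu_1$ vanishes unless $x>0$ and $y\le\tau(x)$. Also $|g'|\le1/\{2aT(1+x)\}$ for $x>0$. Therefore
$$J\lesssim T^{-2}\int_0^\infty(1+x)^{-3/2}dx+T^{-1}\int\omega e^{-\lambda x_+/2}dx\lesssim T^{-1}.$$

Here the two functions need different cutoffs. With $\rho=\lambda/(4a)$, put
$$u_2^*=u_2\,\chi\Big(\frac y{\max(Y,\rho x)}\Big)\chi\Big(\frac xW\Big),\qquad u_1^*=\max\Big\{u_1\chi\Big(\frac yY\Big)\chi\Big(\frac xW\Big),\ e^{(ay-\lambda x_+)/2}u_2^*\Big\}.$$
The first entry attains the maximum whenever $x\le Y/\rho$ or $y\le Y$. It follows that $(u_1^*,u_2^*)$ satisfies (3.6) and is a test pair.

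For $x>Y/\rho$, the second entry vanishes unless $y\le2\rho x$, and there $ay-\lambda x\le-\lambda x/2$. Moreover, $u_2^*$ and $\partial_xu_2^*$ are uniformly bounded for $Y,W\ge1$. So the new $J$ is at most twice the old one, plus a constant times
$$\int\frac{\omega g^2}{\max(Y,\rho x)}\,dx+\int_{Y/\rho}^\infty e^{-\lambda x/2}dx+\frac{e^{2aY}}W .$$
For fixed $T$ we have $\int_1^\infty g^2x^{-1}dx<\infty$. Hence both integrals tend to zero as $Y\to\infty$. Choose $Y$, and then $W$, large.

It remains to deduce (b) or (c). Let $(0,a)$ and $(0,a')$ be the vectors of $\mathcal M$ with first entry zero and with least and greatest second entry. By I, $a>0$, and by II, $a'<2a$. If every vector of $\mathcal M$ has first entry zero, this is (b).

Otherwise, let $\mathbf m\in\mathcal M$ have $m_1>0$. By III, $m_2>a'$. If $a<a'$, then for small $s>0$ the vector $(1-s)(0,a)+s\mathbf m$ has positive first entry and second entry below $a'$. This contradicts III applied with $(0,a')$. Hence $a=a'$, and (c) holds. ∎

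*Example 3.* Under each of the exponent vectors $(0,1)$, $(0,2)$, $(0,3)$, $(1,1)$ and $(1,2)$, taken singly, $\mathbf X$ is inadmissible. A common improvement exists for $\{(0,2),(0,3)\}$ and for $\{(0,1),(1,2)\}$. None exists for $\{(0,1),(0,2)\}$.

None exists for $\{(0,1),(\lambda,1)\}$ either, however small $\lambda>0$ is and even when the weights are known. Thus the positive lower bound on the exponents in Theorem 1 cannot simply be dropped. For instance, $\{(s,s):0<s\le1\}$ satisfies (C), yet permits no improvement, because (3.3) passes to the limit $(0,0)$.

*Remark 2.* We have not characterized the sets $\mathcal M$ with zero exponents when $p\ge3$, nor the infinite sets whose exponents approach zero.
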